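\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\de}{d_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Asymptotically Sharp Risk Across Budgets for\\
Volume-Sampled Ridge Regression on Incoherent Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A calibrated determinant law makes ridge regression on exactly $s$ of $m$
fixed rows unbiased for a full-data ridge fit. Beyond one deleted row, its
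sharp worst-response risk was known only for coordinate replicas and for
equiangular tight frames with two or three rows deleted.

We give a risk formula that needs no replica, frame or random structure in
the design. Let $\de$ be the effective dimension and $p=(s-\de)/(m-\de)$.
Assume that the largest ridge leverage is $O(p)$ and bounded away from one.
Assume also that off-diagonal hat matrix entries have size at most
$p/\log^Cm$ and that $\de\ge\log^Cm$, for an absolute constant $C$.
Then the expected excess penalized loss of every response is an explicit
weighted sum of its squared residuals. After normalization, the error is a
vanishing fraction of the worst-response risk. The weights are leave-one-out
scores propagated by a killed random walk on the rows.
The bound covers budgets proportional to $\de$ and involves no condition
number. With $O(p/\log m)$ in place of $p/\log^Cm$, the formula can fail
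by a polynomial factor.

Under these assumptions we obtain the sharp risk of large equiangular tight
frames across budgets, and the loss of ordinary volume-sampled least squares.
We also show that the worst responses can change with the budget.
The main tool is a local law for determinantal processes with weak pair
correlations and a diagonally dominant covariance.
\end{abstract}

\section{Introduction}\label{sec:intro}
A ridge fit on $s$ sampled rows can be exactly unbiased for a ridge fit on
all $m$ rows. \citet{rhee2026} shows that a determinant law with one
calibrated penalty achieves this at every budget above the effective
dimension $\de$. The variance remains. How does it depend on the design,
the budget and the response?

That paper finds the worst responses for balanced coordinate replicas.
It also treats certain queries on equiangular tight frames (ETFs) with two
or three rows deleted. For general designs it gives an envelope at $s=m-1$.
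It asks for a classification at all budgets without replica or frame
structure. The obstacle is algebraic. The determinant in the law cancels
one matrix inverse, which suffices for the mean. The covariance contains two.

We answer the question asymptotically for incoherent designs.
Let $H$ be the hat matrix of the full-data fit, let $K=I-H$, and let
$r=Ky$ be the residual. Put $q=(m-s)/(m-\de)$ and $p=1-q$.
The expected excess penalized loss is approximately
\begin{equation}\label{eq:intro}
 \sum_i\omega_ir_i^2,\qquad\text{where}\qquad
 K_{ii}\omega_i=qH_{ii}+q\sum_jK_{ij}^2\omega_j .
\end{equation}
The approximation is uniform over responses, including responses
concentrated on a few rows. Three conditions suffice. The largest leverage
is $O(p)$ and bounded away from one. The off-diagonal entries of $H$ have
size at most $p/\log^Cm$. The effective dimension is at least $\log^Cm$.
Theorem~\ref{thm:main} gives a nonasymptotic bound and allows other queries.

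Two regimes meet these conditions. Suppose the leverages are comparable and
bounded away from one, and $\de\ge\log^Cm$. If distinct whitened rows have
cosines of size at most $\log^{-C-1}m$, the formula holds from $s=(1+c)\de$
to $s=m-1$, for any fixed $c>0$. Without any angle condition, it holds once
$s\ge\de\log^{C+1}m$. Table~\ref{tab:scope} lists the consequences.

\begin{table}[ht]
\centering
\caption{Scope of the results. Each row is asymptotic in the size of the design.}
\label{tab:scope}
\small
\begin{tabular}{@{}p{.46\textwidth}p{.48\textwidth}@{}}
\toprule
\raggedright Design and budget & \raggedright Conclusion\tabularnewline
\midrule
\raggedright Any design and budget meeting the three conditions
& \raggedright Risk of every response, sharp risk, envelope and attainment test.\tabularnewline[3pt]
\raggedright Real ETF with $m\ge(1+c)d$; scalar target with $\de\ge cd$; $(1+c)\de\le s<m$
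& \raggedright Closed-form sharp risk for flat queries with $\|W\|=O(\tr W/d)$. Every residual response nearly attains it.\tabularnewline[3pt]
\raggedright Least squares with equal leverages, under the three conditions
& \raggedright Relative excess loss $\frac{d(m-s)}{(s-d)(m-d)}$ for every response.\tabularnewline[3pt]
\raggedright Two incoherent blocks with different penalties
& \raggedright The worst responses change blocks as the budget changes.\tabularnewline[3pt]
\raggedright Simplex replicas with $|H_{ij}|=O(p/\log m)$
& \raggedright The formula fails by a polynomial factor.\tabularnewline
\bottomrule
\end{tabular}
\end{table}

\paragraph{Mathematical contributions.}
The central step is a local law for determinantal processes whose covariance
matrix is strictly diagonally dominant. If all pair correlations are weak,
then with high probability they stay weak after conditioning on every other
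coordinate. An exact two-coordinate calculation then gives a closed linear
equation for second moments. A comparison of adjacent sizes transfers that
equation to an exact row budget. Rare, badly conditioned subsets are
controlled by an algebraic identity, so the result is about the true
expectation and persists at zero penalty.

\paragraph{Foundations and related work.}
The model, the calibration theorem and the leave-one-out scores are due to
\citet{rhee2026}. For least squares in general position,
\citet{dw2018} give the exact loss at $s=d$. At larger budgets,
\citet{dwh2018} show that ordinary volume sampling can perform poorly.
They and \citet{dcmw2019} obtain upper bounds for reweighted versions with
logarithmic oversampling. \citet{rbs2026} give a sharp covariance ceiling
for least squares at all budgets and classify when it is attained.
Their omission moments already contain the entrywise square of the residual
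projection. That ceiling is larger than \eqref{eq:intro} by a factor of
about $s-d$ on our equal-leverage designs.

For independent row sampling, \citet{niu2025} characterize inversion bias
with order $\de\log\de$ rows, and \citet{niu2026} study the bias and variance
of least squares. Precise losses at proportional budgets are known when the
sketch or the design has enough rotational invariance or related randomness
\citep{dobriban2019,epperly2026}. Limiting spectra of independently sampled
subframes are studied by \citet{magsino2021} and \citet{kunisky2023}.
Here the design and response are deterministic, and the sampled rows are dependent.

We borrow several ideas. The random-size version of the law and its unbiased
fit come from \citet{dlm2020} and \citet{dbpm2020}. Conditioning by Schur
complements is standard \citep{kulesza2012,poulson2020}. Martingale proofs
of local laws appear in \citet{soosten2019}, and elimination in random order
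with Freedman's inequality appears in \citet{kyng2016}.
Equation~\eqref{eq:intro} has the form of the ladder equation of
\citet{velicky1969} and of the band-matrix diffusion equation of
\citet{erdos2013}.

\paragraph{Reading order.}
Section~\ref{sec:formula} states the risk formula and locates the calibrated
penalty. Section~\ref{sec:local} proves the local law.
Section~\ref{sec:second} computes second moments.
Section~\ref{sec:proof} applies them to ridge regression.
Section~\ref{sec:geometry} gives the consequences and examples.

\section{The risk formula}\label{sec:formula}
\subsection{Target, law and risk}
Let $X\in\mathbb R^{m\times d}$ have full column rank and rows $x_i^\top$.
Fix a target penalty $A_0\succ0$. Put
\[
 G=X^\top X,\quad B=(G+A_0)^{-1},\quad H=XBX^\top,\quad K=I-H,\quad \de=\tr H .
\]
For a fixed response $y$, the full-data fit, residual and penalized loss are
\[
 w_0=BX^\top y,\qquad r=Ky,\qquad J_0=y^\top Ky=\|r\|^2+w_0^\top A_0w_0 .
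\]
Given $R\succ0$, draw a set $S$ of exactly $s$ rows and fit it by
\begin{equation}\label{eq:law}
 \Prob(S)\propto\det(X_S^\top X_S+R),\qquad
 w_S=(X_S^\top X_S+R)^{-1}X_S^\top y_S .
\end{equation}
For each integer $s$ with $\de<s<m$, exactly one $R=R_s$ gives $\E w_S=w_0$
for all $y$ \citep[Theorem~2.1]{rhee2026}. We always use this penalty.
Let $\Sigma_s(y)$ be the covariance of $w_S$. For a query $W\succeq0$,
the sharp risk is
\[
 h_s=\sup_{y\ne0}\frac{\tr(W\Sigma_s(y))}{J_0}.
\]
For $W=G+A_0$, the numerator is the expected excess penalized loss of $w_S$.
Unmarked matrix norms are spectral norms, and $\odot$ is the entrywise product.

\subsection{Propagated scores and the main theorem}
Put
\[
 p=\frac{s-\de}{m-\de},\qquad q=1-p,\qquad v_i=x_i^\top BWBx_i .
\]
The \emph{scores} $\omega_i$ solve
\begin{equation}\label{eq:scores}
 \mathcal A\omega=qv,\qquad \mathcal A=\diag(K_{ii})-qK\odot K .
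\end{equation}
The matrix $\Pi_{ij}=K_{ij}^2/K_{ii}$ is substochastic, because $K^2\preceq K$.
Hence the solution is unique and nonnegative, and
\begin{equation}\label{eq:walk}
 \omega=\sum_{t\ge0}q^{t+1}\Pi^t\,(v_j/K_{jj})_j .
\end{equation}
The first term has the form of the leave-one-out score of
\citet[Theorem~3.3]{rhee2026}. The later terms spread it along the walk $\Pi$.
The budget enters only through $q$.

The error depends on the following quantities:
\begin{equation}\label{eq:params}
\begin{gathered}
 \ell=\max_iH_{ii},\qquad \gamma=\max_{i\ne j}|H_{ij}|,\qquad
 \kappa=\min\{1-\ell,\ p/\ell\},\\
 \eps=\frac\gamma p+\frac1{m\ell},\qquad
 \Lambda=\frac{4\log m}\kappa,\qquad \tau=\frac{q\ell}p .
\end{gathered}
\end{equation}
Note that $m\ell\ge\de$ and $\gamma\le\ell$.

\begin{theorem}[Risk formula]\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\de<s<m$ and suppose that $\theta:=\Lambda^C\eps^{1/10}<1$.
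Then for every query $0\preceq W\preceq G+A_0$ and every response $y$,
\begin{equation}\label{eq:main}
 \Bigl|\tr(W\Sigma_s(y))-\sum_i\omega_ir_i^2\Bigr|\le\theta\tau J_0 .
\end{equation}
In particular $|h_s-\widehat h_s|\le\theta\tau$, where
$\widehat h_s=\lambda_{\max}(K^{1/2}\diag(\omega)K^{1/2})$.
\end{theorem}

Any query can be scaled to satisfy $W\preceq G+A_0$.
To read the error, keep only the diagonal of \eqref{eq:scores}.
This gives $K_{ii}\omega_i\ge qv_i/(p+\ell)$, and therefore
\[
 \widehat h_s\ge\max_iK_{ii}\omega_i\ge\frac{\kappa\tau}2\,\frac{\max_iv_i}\ell .
\]
For $W=G+A_0$ we have $v_i=H_{ii}$, so the relative error in $h_s$ is at
most $2\theta/\kappa$. It tends to zero under the three conditions of
Section~\ref{sec:intro}. The bound is weak for queries with $\max_iv_i\ll\ell$.

\subsection{Location of the calibrated penalty}
We use a theorem of \citet{darroch1964}: every mode of a sum of independent
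Bernoulli variables is within one of its mean.

\begin{lemma}[Penalty bounds]\label{lem:penalty}
For every design and every $\de<s<m$,
\[
 \frac{s-\de-1}{m-\de}A_0\preceq R_s\preceq\frac{s-\de+1}{m-\de}A_0 .
\]
\end{lemma}
\begin{proof}
Let $L=I+XR_s^{-1}X^\top$ have eigenvalues $\lambda_j$.
Then $\Prob(S)=\det L_{SS}/\mathsf e_s(\lambda)$, where $\mathsf e_s$ is the
elementary symmetric polynomial. Also $Xw_S=(L-I)L_{SS}^{-1}y$, with the
inverse padded by zeros. Differentiating $\mathsf e_s$ shows, as in
\citet{schreurs2020}, that $\E L_{SS}^{-1}$ is diagonal in an eigenbasis of
$L$. Its eigenvalues are
\[
 \frac1{\lambda_j+\vartheta_j},\qquad
 \vartheta_j=\frac{\mathsf e_s(\lambda_{-j})}{\mathsf e_{s-1}(\lambda_{-j})}.
\]
Put $p_j=1/(1+\vartheta_j)$. By calibration, $H$ has eigenvalues
$(\lambda_j-1)/(\lambda_j+\vartheta_j)$ in that basis. So
$XA_0^{-1}X^\top=HK^{-1}$ has eigenvalues $p_j(\lambda_j-1)$. It follows that
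\[
 (\min_jp_j)A_0\preceq R_s\preceq(\max_jp_j)A_0,\qquad
 m-\de=\sum_i\frac1{1+p_i(\lambda_i-1)} .
\]

Fix $j$. Take independent Bernoulli variables with means
$\lambda_i/(\lambda_i+\vartheta_j)$ for $i\ne j$. Their sum has a log-concave
law with equal masses at $s-1$ and $s$. Both values are modes, so its mean
lies in $[s-1,s]$. Adding the term $i=j$ and subtracting from $m$ gives
\[
 m-s-1\le(1-p_j)\sum_i\frac1{1+p_j(\lambda_i-1)}\le m-s+1 .
\]
The sum is at least $m-\de$ for the smallest $p_j$, and at most $m-\de$
for the largest. This proves both bounds.
\end{proof}

\section{A local law for determinantal sampling}\label{sec:local}
\subsection{Assumptions and conventions}
This section and the next concern a general determinantal process.
Let $0\prec P\prec I$ be symmetric, and let $S\subseteq[m]$ satisfy
$\Prob(U\subseteq S)=\det P_{UU}$ for all $U$. Put
\[
 \xi_i=\one_{i\in S},\qquad \pi_i=P_{ii},\qquad \sigma_i=\pi_i(1-\pi_i).
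\]
Write $Y^\circ$ for a matrix $Y$ with its diagonal set to zero.
The covariance matrix of $\xi$ is $\Gamma=\diag(\sigma)-P^\circ\odot P^\circ$.
We assume that positive numbers $\mu$, $\rho$ and $\kappa_0\le1/2$ satisfy
\begin{equation}\label{eq:assume}
 |P^\circ_{ij}|\le\mu\sqrt{\sigma_i\sigma_j},\qquad
 \sum_{j\ne i}P_{ij}^2\le\rho\sigma_i,\qquad
 \rho\le1-\kappa_0,\qquad \sigma_i\ge m^{-3}.
\end{equation}

Put $\Lambda=\kappa_0^{-1}\log m$. We write $a\lesssim b$ if $a\le\Lambda^Cb$
for an absolute constant $C$. The symbol $O(\cdot)$ hides only absolute
constants. A number is \emph{small} if it is at most $\Lambda^{-C}$ for a
sufficiently large absolute $C$. It is \emph{negligible} if it is at most
$m^{O(1)}e^{-\log^2m}$. Throughout both sections, $\mu$ is small and $m$
exceeds an absolute constant.

We use Freedman's inequality in the following form
\citep[Corollary~1.3]{tropp2011}. Suppose a martingale in $\mathbb R^m$
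starts at zero, has increments of norm at most $a$, and has conditional
second moments with sum at most $b^2$. Then, outside an event of negligible
probability, its norm never exceeds
\begin{equation}\label{eq:freedman}
 2b\log m+2a\log^2m .
\end{equation}

\subsection{Revealing one coordinate}
Put $Z=P-\diag(1-\xi)$. For $A\subseteq[m]$, the configuration $\xi_A$ has
probability $|\det Z_{AA}|>0$. Let $T_A$ be $Z_{AA}^{-1}$ padded by zeros.
For $i,j\notin A$ define
\begin{equation}\label{eq:cond}
 u_j^A=e_j-T_APe_j,\qquad
 P^A_{ij}=e_i^\top Pu_j^A=\pi_i\one_{i=j}+e_i^\top P^\circ u_j^A .
\end{equation}
Given $\xi_A$, the other coordinates are determinantal with kernel
$0\prec P^A\prec I$ \citep{kulesza2012,poulson2020}.

Now reveal one more coordinate $l$, and put $t_l=1/(P^A_{ll}-1+\xi_l)$.
Block inversion gives
\begin{equation}\label{eq:update}
\begin{gathered}
 T_{A+l}=T_A+t_lu_l^A(u_l^A)^\top,\qquad
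 u_j^{A+l}=u_j^A-t_lP^A_{lj}u_l^A,\\
 P^{A+l}_{ij}=P^A_{ij}-t_lP^A_{il}P^A_{lj}.
\end{gathered}
\end{equation}
Put $\widehat\sigma_l=P^A_{ll}(1-P^A_{ll})$. Given $\xi_A$, the variable $t_l$
has mean zero and variance $1/\widehat\sigma_l$, and
$|t_l|\le1/\widehat\sigma_l$. Thus every update in \eqref{eq:update} is a
martingale step.

\subsection{Weak correlations survive conditioning}
\begin{theorem}[Local law]\label{thm:local}
Assume \eqref{eq:assume}, with $\mu$ small. Let $F$ be a fixed matrix with
$m$ columns and $\|Fe_j\|^2\le\sigma_j$ for all $j$.
Outside an event of negligible probability,
\[
 \|Fu_j^A\|^2\lesssim\sigma_j\qquad\text{whenever }|A|\ge m-2\text{ and }j\notin A .
\]
\end{theorem}

The variance rate of $Fu_j^A$ is a weighted sum of the same unknown
quantities. We follow that sum as a separate process. Its own fluctuations
are smaller by a factor of order $\mu$, which closes the argument.

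\begin{proof}
We may assume that $F$ has at most $m$ rows. We track $F$ together with the
$m$ row vectors $e_i^\top P^\circ/(\mu\sqrt{\sigma_i})$, which satisfy the
same hypothesis. Reveal the coordinates in a uniformly random order,
independent of $\xi$. At level $n$, exactly $n$ coordinates are unrevealed.
All indices below range over them. Write $Q=(P^A)^\circ$, so $\|Q\|\le1$.
For each tracked matrix put
\[
 g_j=Fu_j^A,\qquad \mathcal R_i=\sum_jQ_{ij}^2,\qquad
 \Psi_i=\sum_jQ_{ij}^2\frac{\|g_j\|^2}{\sigma_j}.
\]

\step{Good states.}
Define $a_m=1-\kappa_0$, $\psi_m=2$, and
\[
 a_{n-1}=a_n\Bigl(1-\frac{1-a_n}{2n}\Bigr),\qquad
 \bar a_n=a_n+\frac1\Lambda,\qquad
 \psi_{n-1}=\psi_n\Bigl(1+\frac{30\bar a_n}n\Bigr).
\]
Then $\bar a_n\le1$ and $1-a_{n-1}=(1-a_n)(1+a_n/(2n))$. Hence
$\prod_n(1+a_n/(2n))\le1/\kappa_0$, and so $\sum_na_n/n\le4\log(1/\kappa_0)$.
This gives $\psi_0\lesssim1$. Put $N=\psi_0\log^4m$ and $\nu=\mu\sqrt N$.
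Call the state at level $n$ \emph{good} if, for all tracked matrices and all $i$,
\[
 \|g_i\|^2\le N\sigma_i,\qquad \mathcal R_i\le\bar a_n\sigma_i,\qquad
 \Psi_i\le\psi_n\sigma_i .
\]
Initially $\|g_i\|^2\le\sigma_i$ and $\Psi_i\le\mathcal R_i\le a_m\sigma_i$.
In a good state, \eqref{eq:cond} and the tracked row vectors give
\[
 |Q_{ij}|\le\nu\sqrt{\sigma_i\sigma_j},\qquad
 \widehat\sigma_l\ge(1-\nu)\sigma_l,\qquad
 |t_l|\le2/\sigma_l,\qquad \E t_l^2\le2/\sigma_l .
\]
We now fix $i$ and bound one step from a good state. The next index $l$ is
uniform among the $n$ remaining ones. If $l=i$, we stop tracking $i$ and
take the increments below to be zero.

\step{The row energy.}
By \eqref{eq:update}, the increment of $\mathcal R_i$ is at most
\[
 Y_l=-2t_lQ_{il}(Q^2)_{il}+Q_{il}^2(t_l^2\mathcal R_l-1).
\]
Since $1/\Lambda+2\nu\le\kappa_0/2\le(1-a_n)/2$, we have
$1-\mathcal R_l/\widehat\sigma_l\ge(1-a_n)/2$. Therefore
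\begin{equation}\label{eq:driftR}
 \E Y_l\le-\frac{1-a_n}{2n}\mathcal R_i .
\end{equation}
For the first term of $Y_l$, use $(Q^2)_{il}^2\le\sigma_i\sigma_l$ and
$\sum_l(Q^2)_{il}^2\le\mathcal R_i\le\sigma_i$.
The second term has size at most $5\nu^2\sigma_i$ and mean absolute value
at most $3\sigma_i/n$. Hence $|Y_l|=O(\nu\sigma_i)$ and
$\E Y_l^2=O(\nu^2\sigma_i^2/n)$.

\step{The variance rate.}
Define three families of vectors, indexed by $j$:
\[
 \mathsf V=\Bigl(\frac{Q_{ij}g_j}{\sqrt{\sigma_j}}\Bigr)_j,\quad
 \mathsf A_l=\Bigl(\frac{Q_{lj}(Q_{il}g_j+Q_{ij}g_l)}{\sqrt{\sigma_j}}\Bigr)_j,\quad
 \mathsf B_l=\Bigl(\frac{Q_{il}Q_{lj}^2g_l}{\sqrt{\sigma_j}}\Bigr)_j .
\]
Then $\Psi_i=\|\mathsf V\|^2$, and its next value is at most
$\|\mathsf V-t_l\mathsf A_l+t_l^2\mathsf B_l\|^2$. So its increment is at most
\[
 Y_l'=-2t_l\langle\mathsf V,\mathsf A_l\rangle+E_l,\qquad
 E_l=2t_l^2\langle\mathsf V,\mathsf B_l\rangle+t_l^2\|\mathsf A_l-t_l\mathsf B_l\|^2 .
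\]
Put
\[
 D_l=Q_{il}^2\Psi_l+\|g_l\|^2\sum_j\frac{Q_{ij}^2Q_{lj}^2}{\sigma_j}
     +Q_{il}^2\|g_l\|^2\frac{\mathcal R_l}{\sigma_l}.
\]
The sum of its first two terms bounds both $2|\langle\mathsf V,\mathsf B_l\rangle|$
and $\|\mathsf A_l\|^2/2$. Its last term bounds $t_l^2\|\mathsf B_l\|^2$.
Thus $|E_l|\le5t_l^2D_l$. In a good state,
\[
 D_l\le3\nu^2N\sigma_i\sigma_l^2,\qquad
 \sum_l\frac{D_l}{\sigma_l}
 \le2\sum_lQ_{il}^2\frac{\Psi_l}{\sigma_l}+\bar a_n\Psi_i
 \le3\bar a_n\psi_n\sigma_i .
\]
Consequently $|E_l|\le60\nu^2N\sigma_i$ and
\begin{equation}\label{eq:driftPsi}
 \E Y_l'\le\E|E_l|\le\frac{30\bar a_n\psi_n}n\sigma_i=(\psi_{n-1}-\psi_n)\sigma_i .
\end{equation}

For the linear term, put $f_j=Q_{ij}\|g_j\|^2/\sigma_j$ and
$f_j'=Q_{ij}^2g_j/\sigma_j$. Then $\|f\|^2\le N^2\sigma_i$,
$\|f'\|^2\le\nu^2N\sigma_i^2$, and
$\langle\mathsf V,\mathsf A_l\rangle=Q_{il}(Qf)_l+\langle g_l,(Qf')_l\rangle$. Hence
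\[
 \frac{\langle\mathsf V,\mathsf A_l\rangle^2}{\sigma_l}
 \le2\nu^2\sigma_i(Qf)_l^2+2N\|(Qf')_l\|^2 .
\]
The right side is at most $4\nu^2N^2\sigma_i^2\sigma_l$, by Cauchy--Schwarz
and $\mathcal R_l\le\sigma_l$. Its sum over $l$ is at most
$4\nu^2N^2\sigma_i^2$, because $\|Q\|\le1$. We conclude that
$|Y_l'|=O(\nu N\sigma_i)$ and $\E(Y_l')^2=O(\nu^2N^2\sigma_i^2/n)$.

\step{Closing the induction.}
The increment of $g_i$ is $-t_lQ_{li}g_l$. It has mean zero, norm at most
$2\nu\sqrt{N\sigma_i}$, and second moment at most $2\Psi_i/n$.
Stop all increments at the first state that is not good.
Iterating \eqref{eq:driftR} bounds $\mathcal R_i$ at level $n$ by $a_n\sigma_i$
plus a sum of centered increments with deterministic weights in $[0,1]$.
Summing \eqref{eq:driftPsi} does the same for $\Psi_i$, with
$(\psi_n-1)\sigma_i$ and unit weights.

Apply \eqref{eq:freedman} to each level, index and tracked matrix.
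Outside an event of negligible probability, the following bounds hold up to
and including the stopping level:
\begin{align*}
 \mathcal R_i/\sigma_i&\le a_n+O(\nu\log^2m),\\
 \Psi_i/\sigma_i&\le\psi_n-1+O(\nu N\log^2m),\\
 \|g_i\|/\sqrt{\sigma_i}&\le1+O\bigl(\sqrt{\psi_0}\log^{3/2}m+\nu\sqrt N\log^2m\bigr).
\end{align*}
For small $\mu$ and large $m$, these imply that the state is good.
So the process never stops. Finally, a given set of one or two indices is
revealed last with probability at least $m^{-2}$, independently of $\xi$.
Its failure probability is therefore negligible. A union bound over these
sets completes the proof.
\end{proof}

We abbreviate the last two levels. For $A=[m]\setminus\{i\}$, write
$u_i=u_i^A$ and $\widehat\pi_i=P^A_{ii}$. For $A=[m]\setminus\{i,j\}$, write
$k_{ij}=P^A_{ij}$. Put $T=Z^{-1}$. By \eqref{eq:update},
$Te_i=T_{ii}u_i$ and $T_{ii}=1/(\widehat\pi_i-1+\xi_i)$.

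\begin{corollary}[Conditional kernels]\label{cor:local}
Under the same assumptions there is $\nu\lesssim\mu$ such that, outside an
event of negligible probability,
\begin{align}
 |P^A_{ij}-\pi_i\one_{i=j}|&\le\nu\sqrt{\sigma_i\sigma_j}
   &&(|A|\ge m-2,\ i,j\notin A),\label{eq:entry}\\
 \sum_{j\ne i}k_{ij}^2&\lesssim\rho\sigma_i&&(i\in[m]).\label{eq:ward}
\end{align}
\end{corollary}
\begin{proof}
The tracked row vectors and \eqref{eq:cond} give \eqref{eq:entry}.
For $j\ne i$ we have $(Zu_i)_j=0$, so $(P^\circ u_i)_j=-Z_{jj}(u_i)_j$.
Apply \eqref{eq:update} with $A=[m]\setminus\{i,j\}$ and $l=j$.
It gives $(u_i)_j=-t_jk_{ij}$. Since $|Z_{jj}|\ge\sigma_j$,
\eqref{eq:entry} gives $Z_{jj}t_j=1+O(\nu)$. Thus
$(P^\circ u_i)_j=(1+O(\nu))k_{ij}$. Now take $F=P^\circ/\sqrt\rho$.
\end{proof}

\section{Second moments at an exact size}\label{sec:second}
Fix $b\in\mathbb R^m$ and $0\preceq M\preceq I$. Put $z=Tb$ and
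\[
 \Phi=\sum_{i,j}M_{ii}(\Gamma^{-1})_{ij}b_j^2,\quad
 \alpha=\max\Bigl\{\rho,\ \max_i\frac{M_{ii}}{\sigma_i}\Bigr\},\quad
 \|b\|_*^2=b^\top(P-P^2)^{-1}b .
\]

\begin{proposition}[Second-moment formula]\label{prop:second}
Assume \eqref{eq:assume}, with $\mu$ small.
\begin{enumerate}
\item[(i)] $|\E z^\top Mz-\Phi|\lesssim\mu\alpha\|b\|^2+m^{-20}\|b\|_*^2$.
\item[(ii)] Let $s$ be an integer with $|s-\tr P|\le\Lambda^2$. Suppose that
$\min_i\pi_i\ge1/\Lambda$ or $\min_i(1-\pi_i)\ge1/\Lambda$.
Put $V=\sum_i\sigma_i$ and $\eta=\mu+V^{-1/2}$.
If $\delta>0$ and both $\delta$ and $\eta/\delta$ are small, then
\[
 \bigl|\E[z^\top Mz\mid|S|=s]-\Phi\bigr|
 \lesssim\{(\delta+\eta/\delta)\alpha+\delta^2\}\|b\|^2+m^{-20}\|b\|_*^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Scale $b$ so that $\|b\|_*=1$. Put $\beta_i=b^\top u_i$.
This number does not depend on $\xi_i$. We have $z_i=T_{ii}\beta_i$
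and $|\beta_i|\le|z_i|$.

\step{Rare events.}
With the projection $O=\diag(1-\xi)$ we have $P=Z+O$, and hence
\[
 T(P-P^2)T=T-OT-TO-I .
\]
The $i$th diagonal entry on the right is $|T_{ii}|-1$.
Cauchy--Schwarz therefore gives $z_i^2\le|T_{ii}|$.
If $|\widehat\pi_i-\pi_i|\le\nu\sigma_i$, then $|T_{ii}|\le2m^3$.
The opposite event has negligible probability and does not depend on $\xi_i$.
Given the other coordinates, $|T_{ii}|$ has mean two. It follows that
\begin{equation}\label{eq:rare}
 \E[\|z\|^2\one_{\mathcal N}]\text{ is negligible whenever }
 \Prob(\mathcal N)\text{ is negligible.}
\end{equation}
We may thus use Corollary~\ref{cor:local} inside all expectations below.
We omit the resulting negligible additive terms.

\step{A window in the size.}
Put $\chi(n)=1/\cosh(\delta(n-s))$. In part (i) take $\delta=0$, so $\chi=1$.
Its forward differences satisfy $|\chi'|=O(\delta)\chi$ and
$|\chi''|=O(\delta^2)\chi$. The size $|S|$ is distributed as a sum of
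independent Bernoulli variables. Its mode is within $\Lambda^2+1$ of $s$
in part (ii), so $\E\chi(|S|)\ge1/(2m+2)$. Write
\[
 \langle f\rangle=\frac{\E[\chi(|S|)f]}{\E\chi(|S|)},\qquad
 \zeta_i=\langle z_i^2\rangle,\qquad \mathcal B=\langle\|\beta\|^2\rangle .
\]
Given all coordinates except $i$, with sum $n$, the conditional means of
$\chi z_i$ and $\chi z_i^2$ are
\[
 \beta_i\chi'(n)\qquad\text{and}\qquad
 \beta_i^2\Bigl(\frac{\chi(n+1)}{\widehat\pi_i}+\frac{\chi(n)}{1-\widehat\pi_i}\Bigr).
\]
Also $Z_{ii}z_i=(1+O(\nu))\beta_i$ by \eqref{eq:entry}. Hence
\begin{equation}\label{eq:onesite}
\begin{gathered}
 \|\langle z\rangle\|=O(\delta)\sqrt{\mathcal B},\qquad
 \langle\beta_i^2\rangle=(1+O(\nu+\delta))\sigma_i\zeta_i,\\
 \langle Z_{ii}^2z_i^2\rangle=(1+O(\nu+\delta))\sigma_i\zeta_i .
\end{gathered}
\end{equation}

\step{Off-diagonal moments.}
Let $Y$ be symmetric, with $\|Y\|\le1$ and $\|Ye_i\|^2\le a\sigma_i$
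for some $a\ge\rho$. We claim that
\begin{equation}\label{eq:offdiag}
 |\langle z^\top Y^\circ z\rangle|\lesssim\{(\mu+\delta)a+\delta^2\}\mathcal B .
\end{equation}
Fix $i\ne j$ and condition on $\xi_A$, where $A=[m]\setminus\{i,j\}$.
Let $n$ be the sum of $\xi_A$. Put $k=k_{ij}$, $\widehat b_i=b^\top u_i^A$
and $c_i=P^A_{ii}-1+\xi_i$, and likewise for $j$. Put $\Delta=c_ic_j-k^2$.
The pair $(\xi_i,\xi_j)$ has conditional probability $(-1)^{\xi_i+\xi_j}\Delta$.
Block inversion gives
\[
 z_i=\frac{c_j\widehat b_i-k\widehat b_j}\Delta,\qquad
 \beta_i=\widehat b_i-\frac{k\widehat b_j}{c_j}.
\]
With $\phi=\widehat b_i^2/c_i+\widehat b_j^2/c_j$, direct multiplication yields
\begin{equation}\label{eq:twosite}
 g(\xi_i,\xi_j):=\Delta z_iz_j
 =\widehat b_i\widehat b_j-k\phi+\frac{k^2}\Delta(2\widehat b_i\widehat b_j-k\phi).
\end{equation}

Suppose \eqref{eq:entry} holds for this $A$. Then $|c_i|\ge\sigma_i/2$ and
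$|\Delta|\ge\sigma_i\sigma_j/8$. Put
$\mathcal E=\widehat b_i^2/\sigma_i+\widehat b_j^2/\sigma_j$.
The first term in \eqref{eq:twosite} is constant in $(\xi_i,\xi_j)$.
The second is $O(|k|\mathcal E)$, and it is a function of $\xi_i$ plus a
function of $\xi_j$. The third is $O(\nu|k|\mathcal E)$.
So the first differences of $g$ are $O(|k|\mathcal E)$, and its mixed
difference is $O(\nu|k|\mathcal E)$. The conditional mean of $\chi z_iz_j$
is the mixed difference of $\chi(n+\xi_i+\xi_j)g$. By the product rule it equals
\begin{equation}\label{eq:leibniz}
 \chi''(n)g(0,0)+O\bigl((\nu+\delta)\chi(n)|k|\mathcal E\bigr).
\end{equation}
The same holds with $g(1,1)$ in place of $g(0,0)$.

Multiply by $Y_{ij}$ and sum over $i\ne j$. For all four values of the pair,
$\mathcal E=O(\beta_i^2/\sigma_i+\beta_j^2/\sigma_j)$. By \eqref{eq:ward},
\[
 \sum_{j\ne i}|Y_{ij}||k_{ij}|\lesssim\sqrt{a\rho}\,\sigma_i\le a\sigma_i .
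\]
Thus the error terms of \eqref{eq:leibniz} contribute
$\lesssim(\mu+\delta)a\mathcal B$.

The leading terms vanish in part (i). In part (ii), suppose first that
all $1-\pi_i\ge1/\Lambda$. Put $\widetilde z_i=(1-\xi_i)z_i$.
Then $\chi''(n)g(0,0)$ is the conditional mean of
$\chi''(|S|)\widetilde z_i\widetilde z_j$. The leading terms sum to
$\E[\chi''(|S|)\widetilde z^\top Y^\circ\widetilde z]$. Since
$\|Y^\circ\|\le2$ and $\|\widetilde z\|\lesssim\|\beta\|$, they contribute
$\lesssim\delta^2\mathcal B$. If instead all $\pi_i\ge1/\Lambda$, use
$g(1,1)$, $\widetilde z_i=\xi_iz_i$ and $\chi''(|S|-2)$.
This proves \eqref{eq:offdiag}.

\step{The closed equation.}
The identity $Zz=b$ says that $Z_{ii}z_i=b_i-(P^\circ z)_i$.
Square it, multiply by weights $\varphi_i\in[-1,1]$, sum, and average.
Apply \eqref{eq:onesite} to the left side and to the cross term.
Apply \eqref{eq:offdiag} with $Y=P^\circ\diag(\varphi)P^\circ$ and $a=\rho$.
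The diagonal of this $Y$ is $(P^\circ\odot P^\circ)\varphi$. We obtain
\begin{equation}\label{eq:closed}
 |\varphi^\top(\Gamma\zeta-b\odot b)|\lesssim(\mu+\delta)(\mathcal B+\|b\|^2).
\end{equation}
Take $\varphi=\one$. Since $(\Gamma\one)_i\ge\kappa_0\sigma_i$, we have
$\one^\top\Gamma\zeta\ge\kappa_0\mathcal B/2$. As $\mu+\delta$ is small,
\eqref{eq:closed} gives $\mathcal B\lesssim\|b\|^2$.
By diagonal dominance, the entries of $\Gamma^{-1}(M_{ii})_i$ have size at
most $\alpha/\kappa_0$. Use a multiple of this vector as $\varphi$.
Then use \eqref{eq:offdiag} with $Y=M$ and $a=\alpha$. Together they give
\begin{equation}\label{eq:window}
 |\langle z^\top Mz\rangle-\Phi|\lesssim\{(\mu+\delta)\alpha+\delta^2\}\|b\|^2,
 \qquad |\Phi|\lesssim\alpha\|b\|^2 .
\end{equation}
This proves part (i).

\step{From the window to the exact size.}
Put $\varrho_i=\sigma_i|T_{ii}|/V$ if $|\widehat\pi_i-\pi_i|\le\nu\sigma_i$,
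and $\varrho_i=0$ otherwise. Then $\varrho_i\le2/V$.
The product $\Prob(S)\varrho_i$ does not depend on $\xi_i$.
So for every function $f$ and every integer $n$,
\begin{equation}\label{eq:flow}
 \E\Bigl[\one_{|S|=n+1}f(S)\sum_{i\in S}\varrho_i\Bigr]
 =\E\Bigl[\one_{|S|=n}\sum_{i\notin S}\varrho_if(S+i)\Bigr].
\end{equation}
The statistics $\sum_{i\in S}(1-\pi_i)$ and $\sum_{i\notin S}\pi_i$ both have
mean $V$. They obey the usual Chernoff bounds. Indeed
$\E\prod_i(1+t_i\xi_i)=\det(I+\diag(t)P)\le\exp\sum_it_i\pi_i$ for $t_i>-1$,
and the complement of $S$ has kernel $I-P$. Hence, outside a negligible
event, both $\sum_{i\in S}\varrho_i$ and $\sum_{i\notin S}\varrho_i$ differ
from one by $\lesssim\eta$.

Take $f=z^\top Mz$. By \eqref{eq:update}, adding $i$ to $S$ changes $z$ by
$\beta_iu_i/(\widehat\pi_i(1-\widehat\pi_i))$. Theorem~\ref{thm:local} with
$F=(M/\alpha)^{1/2}$ gives $u_i^\top Mu_i\lesssim\alpha\sigma_i$.
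So, outside a negligible event,
\[
 |f(S+i)-f(S)|\lesssim V^{-1/2}f(S)+V^{1/2}\alpha\beta_i^2/\sigma_i,
\]
and therefore
\[
 \sum_{i\notin S}\varrho_i|f(S+i)-f(S)|
 \lesssim V^{-1/2}\Bigl(f(S)+\alpha\sum_i|T_{ii}|\beta_i^2\Bigr).
\]
Here $\langle\sum_i|T_{ii}|\beta_i^2\rangle=O(\mathcal B)$, since $|T_{ii}|$ has
conditional mean two. When $\varrho_i\ne0$, the probabilities of $S$ and
$S+i$ agree within a factor $2m^3$. Thus \eqref{eq:rare} also covers
$f(S+i)$ on the exceptional event.

Put $F_f(n)=\E[f\one_{|S|=n}]$. Equations \eqref{eq:flow} and
\eqref{eq:window} now give
\[
 \sum_{n\in\mathbb Z}\chi(n)|F_f(n+1)-F_f(n)|
 \lesssim\eta\,\mathcal C_f\,\E\chi(|S|),\qquad
 \mathcal C_f=(\alpha+\delta^2)\|b\|^2 .
\]
The same holds for $f=1$, with $\mathcal C_f=1$. The sum of $\chi$ beyond $n$,
on the side away from $s$, is $O(\chi(n)/\delta)$. Telescoping from $s$ gives
\[
 \Bigl|\langle f\rangle-F_f(s)\frac{\sum_n\chi(n)}{\E\chi(|S|)}\Bigr|
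 \lesssim\frac\eta\delta\,\mathcal C_f .
\]
Divide the estimate for $f=z^\top Mz$ by the estimate for $f=1$.
With \eqref{eq:window}, this proves part (ii).
\end{proof}

\section{Proof of the risk formula}\label{sec:proof}
\subsection{The selected fit as a linear function of $T$}
For a second penalty $A'\succ0$, let $B',H',K',w',r',v',\mathcal A',\omega'$
be the objects of Section~\ref{sec:formula} with $A'$ in place of $A_0$.
The numbers $p,q$ and the query stay fixed. The next lemma allows unequal
row weights, which we use again in Section~\ref{sec:ols}.

\begin{lemma}[Representation]\label{lem:rep}
Let $p_i=1-q_i\in(0,1)$ and $D_q=\diag(q_i)$. Draw $S$ with probability
proportional to
\[
 \det\Bigl(A'+\sum_{i\in S}x_ix_i^\top/p_i\Bigr)\prod_{i\in S}p_i\prod_{i\notin S}q_i .
\]
Let $\widehat w$ be the ridge fit with row weights $\xi_i/p_i$ and penalty $A'$.
Then $S$ is determinantal with kernel $P=I-D_q^{1/2}K'D_q^{1/2}\succeq\diag(p_i)$.
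With $b=D_q^{1/2}r'$,
\begin{gather*}
 \widehat w-w'=B'X^\top D_q^{1/2}Tb,\qquad
 \|b\|_*^2\le\frac{y^\top K'y}{\min_ip_i},\\
 \Gamma=D_q\{\diag(K'_{ii}/q_i)-K'\odot K'\}D_q .
\end{gather*}
\end{lemma}
\begin{proof}
The law is proportional to $\det L_{SS}$, where
$I+L=D_q^{-1/2}(K')^{-1}D_q^{-1/2}$. Its kernel is $I-(I+L)^{-1}$.
This also gives $\Gamma$. Put $Y=\diag(\xi_i/p_i-1)$. The normal equations give
$((B')^{-1}+X^\top YX)(\widehat w-w')=X^\top Yr'$. Hence
$\widehat w-w'=B'X^\top(Y^{-1}+H')^{-1}r'$. Now use
$D_q^{1/2}(Y^{-1}+H')D_q^{1/2}=Z$. Finally,
$(P-P^2)^{-1}=(I-P)^{-1}+P^{-1}$. The first part contributes $y^\top K'y$.
The second contributes at most $\max_i(q_i/p_i)\|r'\|^2$, and
$\|r'\|^2\le y^\top K'y$.
\end{proof}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:main}.
Take $\kappa_0=\kappa/4$, so the two definitions of $\Lambda$ agree.
For large $C$, the number $\eps^{1/10}$ is small, and $m\ge1/\eps$ is large.
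Put $M'=XB'WB'X^\top$.

\begin{lemma}[Change of penalty]\label{lem:change}
Suppose $(1-\varsigma)A_0\preceq A'\preceq(1+\varsigma)A_0$ with $\varsigma$ small. Then
\begin{gather*}
 \|H'-H\|\le2\varsigma,\qquad |H'_{ij}-H_{ij}|\le2\varsigma\ell,\qquad
 M'\preceq2H,\qquad y^\top K'y\le2J_0,\\
 \|w'-w_0\|_W^2\le4\varsigma^2J_0,\qquad
 \Bigl|\sum_i\omega_i'(r_i')^2-\sum_i\omega_ir_i^2\Bigr|\lesssim\varsigma\tau J_0 .
\end{gather*}
\end{lemma}
\begin{proof}
Write $B'=B^{1/2}(I+E)B^{1/2}$, with $\|E\|\le2\varsigma$. The matrix $XB^{1/2}$
has norm at most one and squared row norms at most $\ell$. This gives the
first three bounds. It also gives $|v_i'-v_i|=O(\varsigma\ell)$ and
$\|(H'-H)e_i\|\le2\varsigma\sqrt\ell$. The fourth bound follows from $A'\preceq2A_0$.
Next, $w'-w_0=B'(A_0-A')w_0$ has $(G+A_0)$-norm at most
$2\varsigma\|w_0\|_{A_0}\le2\varsigma\sqrt{J_0}$. This bounds both
$\|w'-w_0\|_W$ and $\|r'-r\|$.

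In the maximum row-sum norm, Cauchy--Schwarz gives
$\|\mathcal A'-\mathcal A\|_\infty=O(\varsigma\ell)$. The series \eqref{eq:walk}
gives $\|\mathcal A^{-1}\|_\infty\le1/(\kappa p)$ and
$\|\omega\|_\infty,\|\omega'\|_\infty\lesssim\tau$. Since $\ell/p\le1/\kappa$, the identity
$\mathcal A(\omega'-\omega)=q(v'-v)+(\mathcal A-\mathcal A')\omega'$
gives $\|\omega'-\omega\|_\infty\lesssim\varsigma\tau$. The last bound follows.
\end{proof}

\subsection{Many and few deletions}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=m-s$. For any $A'$, calibration gives
\begin{equation}\label{eq:center}
 \tr(W\Sigma_s(y))=\E\|w_S-w'\|_W^2-\|w_0-w'\|_W^2 .
\end{equation}
We show that the error in \eqref{eq:main} is $\lesssim\eps^{1/10}\tau J_0$.

\step{The case $k\ge\eps^{-2/5}$.}
Take $A'=R_s/p$. Since $m-\de\ge\kappa m$, Lemma~\ref{lem:penalty} allows
\[
 \varsigma=\frac1{p(m-\de)}\le\frac1{\kappa pm}\lesssim\eps .
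\]
Apply Lemma~\ref{lem:rep} with all $p_i=p$. Conditioned on $|S|=s$,
its law and fit are exactly \eqref{eq:law}. Moreover
\[
 P=pI+qH',\qquad b=\sqrt q\,r',\qquad \|w_S-w'\|_W^2=q\,z^\top M'z .
\]
Here $\Gamma=q\mathcal A'$. So the quantity $q\Phi$ for $M'$ equals
$\sum_i\omega_i'(r_i')^2$.

We check the hypotheses of Proposition~\ref{prop:second}(ii) for $M=M'/2$.
We have $K'_{ii}\ge\kappa/2$, so $\sigma_i\ge\kappa pq/2\ge m^{-3}$. Also
\[
 \sigma_i-\sum_{j\ne i}P_{ij}^2=(P-P^2)_{ii}\ge p(1-\pi_i)
 \ge\frac p{p+2\ell}\sigma_i\ge\kappa_0\sigma_i .
\]
Lemma~\ref{lem:change} lets us choose $\mu$ and $\rho$ so that
\[
 \mu\lesssim\min\{\eps,\ \ell/p\},\qquad \alpha\lesssim\ell/(pq).
\]
Next, $|s-\tr P|=q|\tr H'-\tr H|\le2\varsigma m\ell\le\Lambda^2$.
If $p\ge1/2$, all $\pi_i\ge1/2$. Otherwise all $1-\pi_i\ge\kappa/4$.
Finally $1/V\lesssim1/(mpq)$, while $mp\ge\kappa/\eps$ and $mq\ge k$. Hence
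\[
 \eta\lesssim\eps^{1/5},\qquad \eta^2\lesssim\eps\,\frac\ell{pq}.
\]

Choose $\delta=\eta\eps^{-1/10}$. Then $\delta$ and $\eta/\delta$ are
$\lesssim\eps^{1/10}$, and $\delta^2\lesssim\eps^{4/5}\ell/(pq)$.
Since $\|b\|^2\le2qJ_0$ and $\ell\ge1/m$, the proposition gives
\[
 \Bigl|\E\|w_S-w'\|_W^2-\sum_i\omega_i'(r_i')^2\Bigr|
 \lesssim\eps^{1/10}\tau J_0+m^{-20}\frac qpJ_0\lesssim\eps^{1/10}\tau J_0 .
\]
Also $\varsigma^2/\tau\lesssim1/(m\ell\cdot mpq)\lesssim\eps$.
Lemma~\ref{lem:change} and \eqref{eq:center} finish this case.

\step{The case $k<\eps^{-2/5}$.}
Take $A'=R_s$. Lemma~\ref{lem:penalty} allows $\varsigma=2q$, and
$q\le k/(\kappa m)\lesssim k\ell\eps$. Let $D$ be the deleted set.
The determinant lemma and the Woodbury identity give
\[
 \Prob(D)\propto\det K'_{DD},\qquad
 w_S-w'=-B'X_D^\top(K'_{DD})^{-1}r'_D .
\]
Put $c_i=K'_{ii}\ge\kappa/2$. The off-diagonal part of $K'_{DD}$ has norm
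at most $k\gamma+4\varsigma\lesssim k\eps$. Hence $\det K'_{DD}$ equals
$\prod_{i\in D}c_i$ with relative error $\lesssim k^2\eps$.

The law proportional to $\prod_{i\in D}c_i$ is that of $k$ independent draws
with probabilities proportional to $c_i$, conditioned to be distinct.
A collision has probability $\lesssim k^2/m\le k^2\eps$, even given one draw.
Also $k/\sum_ic_i$ equals $q$ with relative error $\lesssim\varsigma$.
Therefore $\Prob(i\in D)$ equals $qc_i$ with relative error $\lesssim k^2\eps$,
and $\Prob(i,j\in D)\lesssim q^2$ for $i\ne j$.

Write $(K'_{DD})^{-1}r'_D=f+f'$, where $f_i=r_i'/c_i$ and
$\|f'\|\lesssim k\eps\|r_D'\|$. Since $\|M'\|_F^2\le4m\ell$,
\[
 \Bigl|\E f^\top M'_{DD}f-q\sum_i\frac{v_i'}{c_i}(r_i')^2\Bigr|
 \lesssim(k^2\eps\,q\ell+q^2\sqrt{m\ell})J_0
 \lesssim(k^2\eps+k\sqrt\eps)\,q\ell J_0 .
\]
Since $\|M'_{DD}\|\le2k\ell$, we have
$\E(f')^\top M'_{DD}f'\lesssim k^3\eps^2q\ell J_0$. By Cauchy--Schwarz,
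the cross term is $\lesssim k^{3/2}\eps\,q\ell J_0$.
Equation~\eqref{eq:scores} gives $|\omega_i'-qv_i'/c_i|\le q\|\omega'\|_\infty$.
Finally $\varsigma^2\lesssim k\eps\,q\ell$ and $q\ell\le\tau$.
All these errors are $\lesssim\eps^{1/10}\tau J_0$ in the stated range of $k$.
Lemma~\ref{lem:change} and \eqref{eq:center} finish the proof of \eqref{eq:main}.

The bound on $h_s$ follows by dividing by $J_0=y^\top Ky$ and using $r=Ky$.
\end{proof}

\section{Response geometry across budgets}\label{sec:geometry}
\subsection{The envelope and its attainment}
A \emph{residual response} satisfies $X^\top y=0$. The next statement carries
the leave-one-out test of \citet[Theorem~3.3]{rhee2026} to other budgets,
in approximate form.

\begin{corollary}[Envelope]\label{cor:envelope}
Assume the hypotheses of Theorem~\ref{thm:main}, and put $\omega_*=\max_i\omega_i$.
For every response, the deficit $\omega_*J_0-\tr(W\Sigma_s(y))$ is within
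$\theta\tau J_0$ of
\begin{equation}\label{eq:deficit}
 \omega_*\,w_0^\top A_0w_0+\sum_i(\omega_*-\omega_i)r_i^2 .
\end{equation}
Thus $h_s\le\omega_*+\theta\tau$. If the rows indexed by $U$ are linearly
dependent, then $h_s\ge\min_{i\in U}\omega_i-\theta\tau$.
\end{corollary}
\begin{proof}
Subtract \eqref{eq:main} from $\omega_*(\|r\|^2+w_0^\top A_0w_0)$.
Dependent rows support a nonzero residual response, for which $r=y$
and $J_0=\|y\|^2$.
\end{proof}

\subsection{Tight frames}
Suppose the rows have unit length, $G=(m/d)I$ and $A_0=\lambda_0I$.
Then $\ell=1/(m/d+\lambda_0)$, $H=\ell XX^\top$ and $v_i=\ell^2x_i^\top Wx_i$.
Every row of $\mathcal A$ has sum $p(1-\ell)+q\lambda_0\ell^2$.
Put $w=\tr W/d$ and
\begin{equation}\label{eq:frame}
 \bar\omega=\frac{qw\ell^2}{p(1-\ell)+q\lambda_0\ell^2}.
\end{equation}
Call the query \emph{flat} if $x_i^\top Wx_i=w$ for every row.
For a flat query all scores equal $\bar\omega$.

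For an ETF, distinct rows have squared inner product
$\mu_0^2=(m-d)/(d(m-1))$. Then $\mathcal A$ is a multiple of $I$ minus
$q\ell^2\mu_0^2\one\one^\top$. So every query has explicit scores:
\[
 \omega_i=\bar\omega+
 \frac{q\ell^2(x_i^\top Wx_i-w)}{(1-\ell)(p+q\ell)+q\ell^2\mu_0^2}.
\]
At any budget, they are constant exactly when the query is flat.

\begin{corollary}[ETFs across budgets]\label{cor:etf}
Fix $0<c<1$. Consider real ETFs with $d\to\infty$ and $m\ge(1+c)d$, and scalar
targets with $\de\ge cd$. Let $W\ne0$ be flat, with $\|W\|\le w/c$.
Uniformly over $(1+c)\de\le s<m$ and over responses,
\[
 \tr(W\Sigma_s(y))=\bar\omega\{\|r\|^2+o(J_0)\},\qquad h_s=(1+o(1))\bar\omega .
\]
A response attains $(1-o(1))h_s$ exactly when $\lambda_0\|w_0\|^2=o(J_0)$.
This includes every nonzero residual response.
\end{corollary}
\begin{proof}
Here $m\ell=\de$, so $p/\ell\ge c$ and $\kappa\ge c/2$.
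Also $\gamma\le\ell/\sqrt d$, and $m\le d(d+1)/2$ by the classical bound on
equiangular lines. Hence $\theta\to0$. Apply Theorem~\ref{thm:main} to
$W/(\ell\|W\|)$. The error is at most $\theta\tau\ell\|W\|J_0$, and
$\tau\ell w\le2\bar\omega/\kappa$.
\end{proof}

At $s=m-2$, \eqref{eq:frame} is $(1+o(1))\,2w\ell^2/(m(1-\ell)^2)$.
This agrees with the exact value in \citet[Theorem~5.1]{rhee2026}.
That paper asks whether flat queries still suffice at three deletions.
Corollary~\ref{cor:etf} gives an asymptotic answer at all the stated budgets.

\paragraph{The worst responses can change with the budget.}
For balanced replicas at $s\ge d$, the maximizing space does not depend on
the budget \citep[Theorem~4.1]{rhee2026}. This fails for general designs,
even at $s\ge d$. Let $Y$ stack $I_n$ on a normalized Hadamard matrix, and take
\[
 X=\diag(Y,Y),\qquad A_0=\diag(2I,6I),\qquad W=\diag(2I,\tfrac{62}7I).
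\]
A fixed multiple of $W$ is at most $G+A_0$. Equation~\eqref{eq:scores}
splits into blocks, and \eqref{eq:frame} gives the two scores
\[
 \omega^{(1)}=\frac q{6p+q},\qquad \omega^{(2)}=\frac{31q}{7(28p+3q)}.
\]
The first is larger exactly when $p>1/2$. Here $m=4n$, $d=2n$ and
$\de=3n/4$, so $p=1/2$ corresponds to $s=19n/8>d$.
The eigenvalues of $K^{1/2}\diag(\omega)K^{1/2}$ are $\omega^{(1)}$ and
$\omega^{(2)}$ on the two residual spaces. They are $\omega^{(1)}/2$ and
$3\omega^{(2)}/4$ on the two fitted spaces.

Let $n\to\infty$ and $p\to p_0\in(0,1)$, with $p_0\ne1/2$. Then $\theta\to0$,
and the top eigenvalue is separated from the others. In the norm $\sqrt{J_0}$,
every normalized maximizer approaches the first residual space if $p_0>1/2$.
It approaches the second if $p_0<1/2$.

\subsection{Least squares}\label{sec:ols}
No condition number appears in \eqref{eq:params}, so the target penalty may vanish.

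\begin{corollary}[Ordinary volume sampling]\label{cor:ols}
Theorem~\ref{thm:main} also holds for $A_0=R=0$ and $d<s<m$.
In particular, suppose all leverages equal $d/m$ and $\theta<1$.
Then for every response with $J_0>0$,
\[
 \frac{\E\|Xw_S-y\|^2}{\min_w\|Xw-y\|^2}
 =1+(1+\theta_y)\frac{d(m-s)}{(s-d)(m-d)},\qquad |\theta_y|\le\theta .
\]
\end{corollary}
\begin{proof}
Take $A_0=\lambda I$ and let $\lambda\downarrow0$ at a fixed design.
The scores and the quantities \eqref{eq:params} converge.
By \citet[Theorem~2.1]{rhee2026}, $\lambda I/m\preceq R_s\preceq\lambda I$.
So the law converges to volume sampling, and the fits converge on subsets
of full rank. On other subsets the probability tends to zero. Their fits stay
bounded, because $\|w_S\|_{R_s}\le\|X_S^+y_S\|_{R_s}$.
Hence the covariance converges.

At $A_0=0$ we have $K^2=K$, so row $i$ of $\mathcal A$ has sum $pK_{ii}$.
With equal leverages and $W=G$, every score is $q\ell/(p(1-\ell))\ge\tau$.
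This is the stated fraction.
\end{proof}

Row weights remove the need for comparable leverages.
The next statement uses a random sample size.

\begin{corollary}[Leverage weights]\label{cor:weights}
Fix $t>0$. Consider least squares designs with $m\to\infty$ and leverages
$\ell_i\in[m^{-2},1/2]$. Suppose $|H_{ij}|\le\sqrt{\ell_i\ell_j}\log^{-C}m$
for $i\ne j$, where $C$ is a large absolute constant.
Use the law and fit of Lemma~\ref{lem:rep} with $A'=0$ and
$p_i=\ell_i/(\ell_i+t(1-\ell_i))$. Then $\E|S|\le d+d/t$, the fit is unbiased,
and uniformly over responses
\[
 \E\|X\widehat w-y\|^2=(1+t+o(1))\min_w\|Xw-y\|^2 .
\]
\end{corollary}
\begin{proof}
Take $A'=\lambda I$ and let $\lambda\downarrow0$ as before. The fit is unbiased
because $\E z=0$. In the limit, $\pi_i=\ell_i+p_i(1-\ell_i)$ lies between
$\ell_i(1+1/(t+1))$ and $\ell_i(1+1/t)$. This bounds $\E|S|$.
Also $\sum_{j\ne i}P_{ij}^2\le q_i\ell_i(1-\ell_i)=\sigma_i\ell_i/\pi_i$,
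and $\sigma_i/\ell_i$ is bounded above and below in terms of $t$.
So \eqref{eq:assume} holds for small $\lambda$, with $\kappa_0=1/(2t+4)$.

Apply Proposition~\ref{prop:second}(i) with $M=D_q^{1/2}H'D_q^{1/2}$.
Its error is $o(J_0)$. In the limit, row $i$ of $\diag(K_{ii}/q_i)-K\odot K$
has sum $K_{ii}p_i/q_i=\ell_i/t$. Hence $\Phi=t\|r\|^2$.
\end{proof}

\subsection{Why the coherence restriction matters}
Theorem~\ref{thm:main} needs $\eps\le\log^{-C}m$ when $\kappa$ is bounded below.
This cannot be relaxed to $\eps=O(1/\log m)$.

Take the $d+1$ unit vertices of a regular simplex centered at zero.
Repeat each one $n=\lfloor\frac12\log_2d\rfloor$ times, so $m=n(d+1)$.
Use least squares, $W=G$, and $s=d+\lfloor(m-d)/2\rfloor$.
Then $\gamma=\ell=d/m$, $p\to1/2$, $\kappa\to1$ and $\eps=O(1/\log m)$.
All scores are $(1+o(1))/n$.

The response $y=\one$ is residual, with $J_0=m$. By Cauchy--Binet, the sample
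can be drawn as a volume-sampled basis plus $s-d$ uniform further rows.
The basis meets exactly $d$ groups. The further rows miss the last group
with probability
\[
 \prod_{j=0}^{n-1}\frac{m-s-j}{m-d-j}\ge(1-o(1))2^{-n}\ge(1-o(1))d^{-1/2}.
\]
On that event the fit predicts $1$ on $d$ groups and $-d$ on the last one.
So $\|Xw_S\|^2=dm$, and $h_s\ge(1-o(1))\sqrt d$.
By the limit in Corollary~\ref{cor:ols}, the same failure occurs for
sufficiently small positive ridge targets.

\section{Scope and open questions}\label{sec:scope}
Under the leverage and coherence conditions, one linear system on the rows
describes the risk of every response. The system depends on the budget
through a single scalar. It gives the sharp risk up to a vanishing error,
and \eqref{eq:deficit} describes the responses that nearly attain the envelope.

The results are approximations. They do not identify exact maximizing spaces
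at a finite size. The exponents in $\theta$ are not optimized, and the bound
is not meant for numerical use. Its error is measured against the norm of
the query, so it does not resolve most low-rank queries. It also excludes
budgets very close to $\de$, where $\kappa$ is too small.

These limits lead to three questions. Is $\eps\log m\to0$ sufficient when
$\kappa$ is bounded below? What additional terms give the variance of a
single linear query to relative accuracy? Does the formula persist whenever
$s-\de\to\infty$, if the walk $\Pi$ mixes quickly?

\section*{AI use statement}
An AI system produced this paper. The proofs use no computer calculation.

\end{document}
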